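# Model Derivatives from a Single Run of the Classical Levenberg-Marquardt Algorithm: Generic Recovery at Nondegenerate Minima, Sensitivities and Accuracy Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the evaluations made during one Levenberg-Marquardt run generically contain all the derivatives of a smooth model at the parameter estimate. The problem is unconstrained and the run converges to a nondegenerate local minimum. The damping is changed by a fixed factor and kept above a positive floor. The result holds for every such problem, and for almost every constant diagonal scaling, initial damping and starting point.

The first part of the paper analyzes the trajectory under arbitrary switching of the damping. The second part recovers the derivatives by a linear least squares fit to the stored values. It yields the Hessian, the sensitivity to the data and, where they are defined, all the model curvatures. For infinitely differentiable models, a fit of high enough degree converges at any prescribed geometric rate. It is also accurate to $\varepsilon^\theta$, for any prescribed $\theta<1$, when the record has errors $\varepsilon$. An analytic model is entirely determined by one run. For finite smoothness, a threshold and an error exponent are given, and examples show that for second derivatives neither can be improved in general.

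## 1 Introduction

The algorithm of Levenberg [8] and Marquardt [9] is the standard tool of nonlinear parameter estimation. An estimate is of little use, however, without a measure of its sensitivity to the data. When the residual is not zero, this sensitivity depends on the curvatures of the model ([2], [7]). These involve second derivatives, which the algorithm never computes.

Guyon and Le Riche [7] proposed to read such information from the trajectory. For linear models, they obtained the smallest nonzero singular value of the Jacobian from the last steps, and further ones by deflation. For nonlinear models, they gave an approximate formula relating the damping to the curvature in one direction. How much of a nonlinear model a run really reveals was left open.

The same question arises for quasi-Newton methods, whose matrices need not converge to the Hessian [6]. Convergence is known when the steps are uniformly linearly independent [5], and additional evaluations are used to avoid this assumption [11]. For linearly convergent methods the assumption typically fails, since the steps align with one direction ([7], [3]). This suggests that a run carries second order information along that direction only.

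We prove that it carries all the derivatives, in all directions. Suppose that a run converges to a nondegenerate minimum $x^*$ at the linear rate $q$, and that a $C^s$ quantity has been recorded at $K$ iterates with errors $\varepsilon$. For almost every choice of the inputs of the algorithm, its derivatives of order $d$ at $x^*$ are recovered with an error
$$O\big((q^{sK}+\varepsilon)^\theta\big)\qquad\text{for every }0<\theta<1-d\gamma/s .$$
The number $\gamma$ is explicit and does not depend on $s$ or $d$. The model is not assumed generic, the steps are not assumed independent, and the algorithm is not modified.

For the iteration of a single nonresonant contraction, the qualitative statement follows from classical ideas: linearization [15] and Richardson extrapolation [14]. Multiplicatively independent eigenvalues are used in a similar way in [1] to produce Zariski dense orbits. Identification from one trajectory has also been studied for autonomous flows [13], for finite dictionaries of analytic terms [4], and for randomly switched and randomly excited systems [16]. Here there is no excitation, and the map changes according to the decisions of the algorithm. The sequence of maps need not be periodic, and the maps need not have common linearizing coordinates. The main step of the paper is to show that no such switching can hide a derivative.

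Section 2 describes the runs considered. Section 3 constructs finite difference formulas along them. Section 4 gives the estimator and the main theorem, and Section 5 shows by examples that the theorem is sharp.

## 2 Least Squares Estimation and Levenberg-Marquardt Runs

### 2.1 Terminology and issues

The model is a map $f:\mathbb R^n\to\mathbb R^m$ of class $C^{s+1}$, where $s\ge2$ is an integer. The data are $z\in\mathbb R^m$. We write
$$J(x)=\tfrac12\|f(x)-z\|^2,\qquad g(x)=\nabla f(x)^T(f(x)-z),\qquad M(x)=\nabla f(x)^T\nabla f(x).$$
A point $x^*$ is a *nondegenerate minimum* if $g(x^*)=0$ and $H=\nabla^2J(x^*)$ is positive definite. Such points are isolated, so there are at most countably many.

Let $r=f(x^*)-z$. The quantities sought in [7] are:

- the singular values of $\nabla f(x^*)$;
- the sensitivity to the data, $\partial x^*/\partial z=H^{-1}\nabla f(x^*)^T$;
- the principal curvatures $\sigma_i$, defined when $r\neq0$ and $\nabla f(x^*)$ is injective by
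$$\|r\|^{-1}\big(M(x^*)-H\big)h_i=\sigma_iM(x^*)h_i . \tag{1}$$

Below, $C$ and $c$ denote positive constants that may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. A null set is a set of Lebesgue measure zero.

### 2.2 Regular runs

Let $D$ be a constant symmetric positive definite matrix. The unscaled method has $D=I$, and the constant scaling of [7, Section 4.5] corresponds to a diagonal $D$. A step with damping $\lambda>0$ is given by the $C^s$ map
$$F_\lambda(x)=x-\big(M(x)+\lambda D\big)^{-1}g(x). \tag{2}$$
Its Jacobian at a minimum is
$$T_\lambda=I-\big(M(x^*)+\lambda D\big)^{-1}H .$$
Given an initial damping $\lambda_{\rm in}>0$ and a factor $\nu>1$, the *grid* is the set $\{\lambda_{\rm in}\nu^j:\ j\in\mathbb Z\}$.

**Definition 1 (Regular run).** A regular run is a sequence $x_{k+1}=F_{\lambda_k}(x_k)$ such that the $\lambda_k$ take finitely many values in the grid and
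$$\|x_k-x^*\|=O(q^k)$$
for a nondegenerate minimum $x^*$ and some $q\in(0,1)$. Let $\Lambda$ be the set of values used infinitely often, and let $\Delta=\min_{\lambda\in\Lambda}|\det T_\lambda|$. When $\Delta>0$, the *index* of the run, for the rate $q$, is
$$\gamma=\max\Big\{1,\ \frac{\log(|\Lambda|/\Delta)}{\log(1/q)}-(n-1)\Big\}. \tag{3}$$

Nothing is assumed about the rule that selects $\lambda_k$.

The classical rule, as in [7, Section 5], compares the actual decrease of $J$ with the decrease predicted by the linearized model. Let $\rho$ be their ratio, and let $acc>0$ be a floor.

1. If $\rho<1/4$, then $\lambda$ is multiplied by $\nu$.
2. If $\rho>3/4$ and $\lambda>acc$, then $\lambda$ is divided by $\nu$.
3. The step is accepted if $\rho>0$.

Only accepted steps are numbered, and the sequence is continued as a constant if $g(x_k)=0$.

**Proposition 1.** If the iterates of the classical rule converge to a nondegenerate minimum, they form a regular run.

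*proof:* The damping stays above $\min(\lambda_{\rm in},acc/\nu)$. The iterates are bounded, so all trial points lie in a fixed ball. For a trial step $u$, the predicted decrease is
$$\tfrac12u^T(M+2\lambda D)u\ge c\lambda\|u\|^2 ,$$
and it differs from the actual decrease by at most $C\|u\|^2$. Thus $\rho\ge1-C/\lambda$, and $\lambda$ is not increased once it exceeds a fixed value.

The damping therefore takes a finite number $p$ of values, and it cannot be increased $p$ times in a row. Among any $p$ consecutive accepted steps, one has $\rho\ge1/4$. For such a step, near $x^*$,
$$J(x_k)-J(x_{k+1})\ge\tfrac18\,g^T(M+\lambda_kD)^{-1}g\ge c\big(J(x_k)-J(x^*)\big).$$
The other steps do not increase $J$. Hence $J(x_k)-J(x^*)\asymp\|x_k-x^*\|^2$ decreases geometrically. □

The same proof applies to any thresholds $\rho_1\le\rho_2$ with $0<\rho_1<1$.

## 3 Analysis of the Trajectory

A *word* is a finite sequence $w=(\mu_1,\dots,\mu_p)$ of grid values. We set
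$$F_w=F_{\mu_p}\circ\dots\circ F_{\mu_1},\qquad T_w=T_{\mu_p}\cdots T_{\mu_1}.$$
For $\tau\in\mathbb C^n$ and $\alpha\in\mathbb N^n$, we write $\tau^\alpha=\prod_a\tau_a^{\alpha_a}$ and $|\alpha|=\sum_a\alpha_a$.

### 3.1 Scaling and damping remove resonances

**Definition 2.** A nondegenerate minimum is *nonresonant* for $D$ if the eigenvalues $\kappa_1,\dots,\kappa_n$ of $D^{-1}H$ are linearly independent over $\mathbb Q$.

**Proposition 2 (Generic scaling).** For almost every positive diagonal $D$, all nondegenerate minima are nonresonant.

*proof:* Fix a minimum and a nonzero $p\in\mathbb Z^n$. Consider the product over all permutations $\pi$,
$$R=\prod_\pi\Big(\sum_ap_a\kappa_{\pi(a)}\Big).$$
It is a symmetric polynomial in the eigenvalues, hence a polynomial in the entries of $D^{-1}$.

Take $D^{-1}=\mathrm{diag}(1,t,\dots,t^{n-1})$ with $0<t<1$. By the Courant-Fischer formula, the $a$-th largest eigenvalue of $D^{-1/2}HD^{-1/2}$ lies between $\lambda_{\min}(H)t^{a-1}$ and $\lambda_{\max}(H)t^{a-1}$. For small $t$, each factor of $R$ is therefore dominated by one nonzero term. So $R$ is not the zero polynomial, and its zero set is null. There are countably many minima and vectors $p$. □

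For the rest of Section 3, $D$ and $\nu$ are fixed.

**Proposition 3 (Generic grid).** For almost every $\lambda_{\rm in}$:

(i) for every $\lambda$ in the grid, the preimage of a null set under $F_\lambda$ is null;

(ii) for every nonresonant minimum and every nonempty word $w$, the eigenvalues $\tau_1,\dots,\tau_n$ of $T_w$ are such that the numbers $\tau^\alpha$, $\alpha\in\mathbb N^n$, are pairwise distinct.

*proof:* (i) We use an argument of the kind employed for step sizes in [10]. For fixed $x$, the function $\lambda\mapsto\det\nabla F_\lambda(x)$ is rational and tends to $1$ at infinity. It thus has finitely many zeros. By Fubini's theorem, the critical set of $F_\lambda$ is null for almost every $\lambda$. Outside this set $F_\lambda$ is a local diffeomorphism, so preimages of null sets are null. It remains to intersect over the countably many exponents $j$.

(ii) Fix a minimum, exponents $j_1,\dots,j_p$, and $\alpha\ne\beta$. Put $t=1/\lambda_{\rm in}$. The word with these exponents has
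$$T_w=\prod_i\Big(I-t\big(tM(x^*)+\nu^{j_i}D\big)^{-1}H\Big)=I-t\,c_wD^{-1}H+O(t^2),$$
where $c_w=\sum_i\nu^{-j_i}>0$. Its eigenvalues can be labelled so that $\tau_a=1-tc_w\kappa_a+o(t)$.

The product of $\tau^\alpha-\tau^\beta$ over all relabellings of the eigenvalues is symmetric in them, so it is a rational function of $t$. Each factor has the form
$$-t\,c_w\sum_a(\alpha_a-\beta_a)\kappa_{\pi(a)}+o(t),$$
which is nonzero for small $t>0$ by nonresonance. The product therefore has finitely many zeros. Taking the union over all choices excludes countably many values of $\lambda_{\rm in}$. □

Such a $\lambda_{\rm in}$ is called *admissible*. Property (ii) gives $\tau_a\neq\tau_a^2$, so that $\tau_a\ne0$. Hence $\Delta>0$ at nonresonant minima.

### 3.2 Distance from the trajectory to a hypersurface

A run may approach a hypersurface through $x^*$ much faster than it approaches $x^*$. The next result bounds this speed for all damping sequences at once. The exponent does not depend on the hypersurface.

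**Proposition 4.** Let $\lambda_{\rm in}$ be admissible and $x^*$ nonresonant. Let $Y$ be a polynomial on $\mathbb R^n$ with complex coefficients, such that $Y(x^*)=0$ and $\nabla Y(x^*)\neq0$. For $x_0$ outside a null set, every regular run from $x_0$ to $x^*$ satisfies, for every $\gamma'>\gamma$,
$$|Y(x_k)|\ge q^{\gamma'k}\qquad\text{for all large }k. \tag{4}$$

*proof:* Fix a finite nonempty subset $\Lambda$ of the grid, with its number $\Delta$. Fix rationals $q'\in(0,1)$ and $b>0$ such that
$$b\,|\Lambda|\,q'^{\,n-1}<\Delta , \tag{5}$$
and choose $\Delta'$ strictly between the two sides.

Take a ball $U$ centered at $x^*$ on which every $F_\lambda$, $\lambda\in\Lambda$, is injective and has $|\det\nabla F_\lambda|\ge\Delta'$. We shrink $U$ so that one partial derivative of $\mathrm{Re}\,Y$ or $\mathrm{Im}\,Y$ is bounded away from zero on it. Integrating along lines parallel to that axis gives
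$$\mathrm{vol}\{x\in U:\ \|x-x^*\|\le t,\ |Y(x)|\le\delta\}\le Ct^{n-1}\delta . \tag{6}$$

For an integer $B\geq 1$, let $E_k$ be the set of $\xi\in U$ for which some word $w\in\Lambda^k$ keeps the orbit of $\xi$ in $U$ and gives
$$\|F_w(\xi)-x^*\|\le Bq'^k,\qquad |Y(F_w(\xi))|\le b^k .$$
On the set of points whose orbit stays in $U$, the map $F_w$ is injective, with Jacobian determinant at least $\Delta'^k$ in absolute value. A change of variables, (6), and a sum over the words yield
$$\mathrm{vol}\,E_k\le CB^{n-1}\big(b|\Lambda|q'^{\,n-1}/\Delta'\big)^k .$$
This is summable. By the Borel-Cantelli lemma, the points that lie in infinitely many $E_k$ form a null set.

Let $\mathcal N$ be the union of these null sets over the countably many choices of $(\Lambda,q',b,B)$. We exclude every $x_0$ that belongs to $\mathcal N$ or is sent into $\mathcal N$ by some $F_w$. By Proposition 3(i), the excluded set is null.

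Now take a regular run from any other $x_0$, and let $\gamma'>\gamma$. By (3),
$$q^{\gamma'}<\Delta/(|\Lambda|q^{n-1}).$$
We can therefore choose rationals $q'\in[q,1)$ and $b>q^{\gamma'}$ that satisfy (5). From some index $k_0$ on, the run stays in $U$, uses only values in $\Lambda$, and satisfies $\|x_{k_0+k}-x^*\|\le Bq'^k$ for some $B$. Since $x_{k_0}\notin\mathcal N$, we have $|Y(x_{k_0+k})|>b^k$ for all large $k$. This implies (4). □

### 3.3 A periodic iteration inside every damping sequence

The damping sequence may be aperiodic. Nevertheless, linear combinations of the steps actually taken reproduce the indefinite repetition of one word. This is a statement of linear algebra, related to the iteration lemmas for matrix products [12].

**Proposition 5.** Let $(A_\lambda)_{\lambda\in\Lambda}$ be a finite family of linear operators on a finite dimensional space. For $w=(\mu_1,\dots,\mu_p)$, write $A_w=A_{\mu_1}\cdots A_{\mu_p}$. There are an integer $L$ and a finite set $\mathcal W$ of nonempty words with the following property.

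For any $(\mu_1,\dots,\mu_L)\in\Lambda^L$, put $G_0=I$ and $G_j=A_{\mu_1}\cdots A_{\mu_j}$. Then there are $i\le L$ and $w\in\mathcal W$ such that
$$G_i\,\pi(A_w)\in\mathrm{span}(G_0,\dots,G_L)\qquad\text{for every polynomial }\pi. \tag{7}$$

*proof:* Consider first an infinite sequence $(\mu_j)$, and let $\mathcal E_0$ be the span of all the $G_j$. Call a subspace $\mathcal E\subset\mathcal E_0$ *frequent* if the set $\{j:G_j\in\mathcal E\}$ has positive upper density. The space $\mathcal E_0$ is frequent. Let $\mathcal E$ be a frequent subspace of minimal dimension, $\mathcal J$ its set of indices, and $\delta$ the upper density of $\mathcal J$.

The elements of $\mathcal J$ whose successor in $\mathcal J$ is more than $2/\delta$ away have upper density at most $\delta/2$. The remaining elements have upper density at least $\delta/2$. Each of them is joined to its successor by one of finitely many words. Hence, for one nonempty word $w$, the set
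$$\{j:\ G_j\in\mathcal E,\ G_jA_w\in\mathcal E\}$$
has positive upper density.

The subspace $\{G\in\mathcal E:\ GA_w\in\mathcal E\}$ is thus frequent, and by minimality it equals $\mathcal E$. So $\mathcal EA_w\subset\mathcal E$. For $i\in\mathcal J$, every $G_i\pi(A_w)$ then lies in $\mathcal E_0$. Moreover, $\mathcal E_0$ is spanned by $G_0,\dots,G_{L'}$ for some $L'\geq i$.

We have obtained (7), with $L'$ in place of $L$. This property depends only on the first $L'$ letters, so it holds on a neighbourhood of the sequence in the compact space $\Lambda^{\mathbb N}$. A finite subcover provides $L$ and $\mathcal W$. □

### 3.4 Finite difference formulas along the trajectory

For a polynomial $P$, let $\|P\|$ be the Euclidean norm of its coefficients.

**Proposition 6.** Let $\lambda_{\rm in}$ be admissible. For $x_0$ outside a null set, every regular run from $x_0$ to a nonresonant minimum has $x_k\ne x^*$ for all $k$, and has the following property. For each $\gamma'>\gamma$ there are $L$, $k_1$ and $C$ such that
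$$\|\nabla^dP(x^*)\|\le C\,q^{-d\gamma'k}\Big(\max_{0\le j\le L}|P(x_{k+j})|+\|P\|\,q^{sk}\Big) \tag{8}$$
for all $k\ge k_1$, all $0\le d<s$, and all polynomials $P$ of degree less than $s$.

*proof:* Translate $x^*$ to $0$, which changes $\|P\|$ to an equivalent norm. Let $V$ be the algebra of complex polynomials of degree less than $s$, with products truncated to that degree. Define $A_\lambda P$ as the Taylor polynomial of degree $s-1$ of $P\circ F_\lambda$ at $0$. Since $F_\lambda(0)=0$, the operator $A_w$ sends $P$ to the Taylor polynomial of $P\circ F_w$. It is an algebra homomorphism of $V$.

*Eigenvectors of a word.* The operator $A_w$ does not decrease the order of vanishing at $0$. On the lowest homogeneous part it acts by composition with $T_w$. Its eigenvalues are therefore the $\tau^\alpha$, $|\alpha|<s$, and they are simple by Proposition 3(ii).

Choose an eigenvector $Y_{w,a}$ for each $\tau_a$. It vanishes at $0$, because $A_w$ preserves the value at $0$ and $\tau_a\neq1$. Its linear part is nonzero, because the eigenvalues of $A_w$ on polynomials vanishing to second order are the $\tau^\alpha$ with $|\alpha|\ge2$.

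The truncated products $Y_w^\alpha=\prod_aY_{w,a}^{\alpha_a}$, $|\alpha|<s$, are then nonzero eigenvectors for the $\tau^\alpha$. They form a basis of $V$, in which we write
$$P=\sum_{|\alpha|<s}P_\alpha Y_w^\alpha .$$
By Lagrange interpolation there are polynomials $\pi_\alpha$ such that $\pi_\alpha(A_w)P=P_\alpha Y_w^\alpha$.

*The exceptional set.* There are countably many polynomials $Y_{w,a}$, over all nonresonant minima and all words. We exclude the null sets that Proposition 4 attaches to them. In particular, no remaining run reaches $x^*$, since it would stay there and contradict (4).

*The formula.* Apply Proposition 5 to the set $\Lambda$ of the run. For large $k$, the values $\lambda_k,\dots,\lambda_{k+L-1}$ belong to $\Lambda$. Let $\Phi_j$ be the composition of the first $j$ corresponding maps, so that $\Phi_j(x_k)=x_{k+j}$. By (7), there are $i\le L$, $w\in\mathcal W$ and numbers $c_{\alpha,j}$ such that
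$$G_i\,\pi_\alpha(A_w)=\sum_{j=0}^Lc_{\alpha,j}G_j .$$
We make one such choice for each of the finitely many words of length $L$.

Applied to $P$, this identity says that the $C^s$ function
$$\sum_jc_{\alpha,j}\,P\circ\Phi_j-P_\alpha\,Y_w^\alpha\circ\Phi_i$$
has a zero Taylor polynomial of degree $s-1$. The function depends linearly on $P$, and there are finitely many choices of the other data. It is therefore bounded by $C\|P\|\|x\|^s$ near $0$. At $x=x_k$ we obtain
$$P_\alpha\prod_aY_{w,a}(x_{k+i})^{\alpha_a}=\sum_{j=0}^Lc_{\alpha,j}P(x_{k+j})+O(\|P\|q^{sk}). \tag{9}$$

Since $\mathcal W$ is finite, (4) shows that the product on the left has modulus at least $q^{|\alpha|\gamma'(k+L)}$ for all large $k$. This bounds $P_\alpha$. Finally, $Y_w^\alpha$ vanishes to order $|\alpha|$. So $\nabla^dP(0)$ is a linear combination, with bounded coefficients, of the $P_\alpha$ with $|\alpha|\le d$. This proves (8). □

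## 4 Sensitivity Estimation from One Run

### 4.1 The estimator

The coefficients in (9) depend on the unknown derivatives. An ordinary regularized fit avoids having to know them.

Let $\varphi\in C^s(\mathbb R^n)$ be any quantity evaluated along the run, such as a component of $f$, $\nabla f$ or $g$. For $0\le\varepsilon\le1$, an *$\varepsilon$-record* consists of points $\tilde x_j$ and values $\tilde\varphi_j$, $0\le j\le K$, with
$$\|\tilde x_j-x_j\|\le\varepsilon,\qquad|\tilde\varphi_j-\varphi(x_j)|\le\varepsilon .$$
Define $P_K[\varphi]$ as the real polynomial of degree less than $s$ that minimizes
$$Q(P)=\|P\|^2+\sum_{j=0}^{K-1}\frac{|P(\tilde x_j)-\tilde\varphi_j|^2}{\omega_j^2},\qquad\omega_j=(j+1)\big(\|\tilde x_{j+1}-\tilde x_j\|^s+\varepsilon\big). \tag{10}$$
Vector quantities are fitted component by component.

Problem (10) is a linear least squares problem. It uses no new evaluation of the model, and no knowledge of $x^*$, $q$, $\gamma$ or the damping values.

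### 4.2 Convergence

**Theorem 1 (Recovery of derivatives).** Let $f\in C^{s+1}$ with $s\ge2$, and let $z$ and $\nu>1$ be arbitrary.

(a) For almost every positive diagonal $D$, every nondegenerate minimum is nonresonant.

(b) Fix any symmetric positive definite $D$. For almost every $\lambda_{\rm in}$, and then for almost every $x_0$, every regular run from $x_0$ to a nonresonant minimum $x^*$ has the following property. Let $\varphi\in C^s$, let $d\ge0$ be an integer, and let $0<\theta<1-d\gamma/s$. Then there is a constant $C$ such that, for all $K\ge1$, all $\varepsilon\in[0,1]$ and all $\varepsilon$-records,
$$\|P_K[\varphi]\|\le C,\qquad\big\|\nabla^dP_K[\varphi](x^*)-\nabla^d\varphi(x^*)\big\|\le C\,(q^{sK}+\varepsilon)^\theta. \tag{11}$$
The constant depends on the run. It depends on $\varphi$ only through a bound on its $C^s$ norm on a closed ball containing the run.

By Proposition 1, part (b) covers every run of the classical rule from such an $x_0$ that converges to a nonresonant minimum.

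*proof:* Part (a) is Proposition 2. For (b), take $\lambda_{\rm in}$ admissible and $x_0$ as in Proposition 6. Write $e_j=\|x_j-x^*\|$.

By (2), $\|x_{j+1}-x_j\|\asymp\|g(x_j)\|$. For large $j$, this is also $\asymp e_j$, because $H$ is invertible. No $g(x_j)$ vanishes, since the run would then be constant from $j$ on, and equal to $x^*$. So $\|x_{j+1}-x_j\|\asymp e_j$ for all $j$. As $\varepsilon^s\le\varepsilon$, it follows that
$$\omega_j\asymp(j+1)(e_j^s+\varepsilon). \tag{12}$$

Let $P^*$ be the Taylor polynomial of degree $s-1$ of $\varphi$ at $x^*$. Then
$$|P^*(\tilde x_j)-\tilde\varphi_j|\le C(e_j^s+\varepsilon).$$
By (12) and the convergence of $\sum(j+1)^{-2}$, we get $Q(P_K[\varphi])\le Q(P^*)\le C$.

Consequently, $Z=P_K[\varphi]-P^*$ satisfies $\|Z\|\le C$ and $|Z(\tilde x_j)|\le C\omega_j$. Replacing $\tilde x_j$ by $x_j$ costs at most $C\varepsilon$, so
$$|Z(x_j)|\le C(j+1)(q^{sj}+\varepsilon),\qquad j<K. \tag{13}$$

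Choose $\gamma'>\gamma$ such that $\theta<1-d\gamma'/s$, and put $\eta=q^{sK}+\varepsilon$. If $\eta$ is bounded away from zero, (11) follows from $\|Z\|\le C$. Otherwise, let $k$ be the largest integer such that $k\le K-L-1$ and $q^{sk}\ge\varepsilon$. Then $q^{sk}\asymp\eta$, and $k\ge k_1$ once $\eta$ is small. Inequalities (8) and (13) give
$$\|\nabla^dZ(x^*)\|\le C(k+L+1)\,q^{(s-d\gamma')k}\le C\eta^\theta .$$
Since $d<s$, we have $\nabla^dP^*(x^*)=\nabla^d\varphi(x^*)$, and (11) follows. □

### 4.3 Parameter sensitivities and model curvatures

The point $x^*$ appearing in (11) is unknown, but the fit locates it as well.

**Corollary 1.** Consider a run as in Theorem 1(b), with $s>\gamma$, and an $\varepsilon$-record of $f$, $\nabla f$ and $g$. Let $\eta=q^{sK}+\varepsilon$ be small, and let $\hat x$ be the zero of $P_K[g]$ nearest to $\tilde x_K$. Then $\hat x$ is well defined, and
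$$\|\hat x-x^*\|=O(\eta^\theta)\qquad\text{for every }\theta<1 .$$
The fits and their first derivatives at $\hat x$ give the following quantities with errors $O(\eta^\theta)$, for every $\theta<1-\gamma/s$:

- the Hessians $H$ and $\nabla^2f_i(x^*)$, $i=1,\dots,m$;
- the singular values of $\nabla f(x^*)$ and the matrix $\partial x^*/\partial z$;
- all principal curvatures (1), if $r\ne0$ and $\nabla f(x^*)$ is injective.

*proof:* By (11), the coefficients of $P_K[g]$ are bounded and $\nabla P_K[g](x^*)\to H$ as $\eta\to0$. For small $\eta$, the map
$$x\mapsto x-H^{-1}P_K[g](x)$$
is therefore $\frac12$-Lipschitz on a fixed ball centered at $x^*$. By (11) with $d=0$, it moves $x^*$ by $O(\eta^\theta)$ for every $\theta<1$. It thus has exactly one fixed point in the ball, at distance $O(\eta^\theta)$ from $x^*$. Since $\tilde x_K\to x^*$, this point is $\hat x$.

The fits have bounded coefficients, so evaluating them at $\hat x$ instead of $x^*$ adds an error $O(\|\hat x-x^*\|)$. We apply (11) with $d=0$ and $d=1$, and symmetrize the estimated Hessians. Singular values, inverses, and eigenvalues of symmetric definite pencils are locally Lipschitz functions of the matrices. □

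### 4.4 Smooth and analytic models

**Corollary 2 (One run determines the model).** Let $f\in C^\infty$. The exceptional sets in Theorem 1 can be chosen independently of $s$. For the runs of Theorem 1(b), the following statements then hold.

(i) For every $d$, every $q_0>0$ and every $\theta\in(0,1)$, there is an $s$ such that
$$\|\hat x-x^*\|+\big\|\nabla^dP_K[f](\hat x)-\nabla^df(x^*)\big\|=O(q_0^K+\varepsilon^\theta)$$
as $K\to\infty$ and $\varepsilon\to0$.

(ii) A $C^\infty$ function that vanishes at $x_k$ for all large $k$ has all its derivatives equal to zero at $x^*$.

(iii) If $f$ is real analytic on $\mathbb R^n$, it is the only real analytic map taking the values $f(x_k)$ at the points $x_k$.

*proof:* A countable union of null sets is null, and $\gamma$ does not depend on $s$.

For (i), take $s>\gamma$ so large that $\theta<1-d\gamma/s$ and $q^{s\theta}\le q_0$. Then apply (11) and Corollary 1.

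For (ii), fix $d$ and take $\gamma'>\gamma$ and $s>d\gamma'$. The Taylor polynomial $P^*$ of degree $s-1$ of the function satisfies $|P^*(x_k)|=O(q^{sk})$. By (8), $\|\nabla^dP^*(x^*)\|=O(q^{(s-d\gamma')k})$, which tends to zero.

Statement (iii) follows by applying (ii) to the difference of two such maps. □

In particular, a run that ends in a poor local minimum of an analytic problem determines the global minimizers, when they exist. This is a uniqueness statement only, since analytic continuation is unstable.

### 4.5 Other comments

*Other algorithms.* Section 3 and Theorem 1 use only that $J\in C^{s+1}$ and that $M$ is a $C^s$ field of positive semidefinite matrices. With $M=0$ and $D=I$, they apply to gradient descent with step sizes in a geometric grid, as produced by backtracking. In that case $g(x_k)=\lambda_k(x_k-x_{k+1})$. For almost every grid and starting point, the iterates and step sizes of a regular run to a nonresonant minimum thus determine an analytic objective up to a constant.

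*Errors within the iteration.* Theorem 1 concerns errors in the record of an exact run. Suppose instead that each step is computed with an error $\varepsilon$, and that the damping values remain those of the exact run. The first $K$ iterates then move by at most $\varepsilon C_0^K$, as long as this quantity is below $1$, with $C_0$ independent of $s$. For $K=\lfloor\log\varepsilon/(s\log q)\rfloor$, the displacement is $\varepsilon^{1-O(1/s)}$. Every accuracy $\varepsilon^\theta$, $\theta<1$, remains attainable for $C^\infty$ models.

*Scope.* The results are asymptotic, and the constants are not explicit. The fit has $\binom{n+s-1}{n}$ coefficients, and $\gamma$ can be large for ill-conditioned problems. We therefore do not claim that (10) is preferable to finite differences when further evaluations are available. Damping that tends to zero or varies continuously, scalings updated during the run, and active bounds are not covered.

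## 5 Examples

### 5.1 A linear reference model

Let $n=2$, $m=3$, $D=I$, and write $x=(u,v)$. Take
$$f(x)=(a_1u,\ a_2v,\ 0),\qquad z=(0,0,-1),\qquad0<a_1<a_2 .$$
The minimum is $x^*=0$, and both curvatures vanish. It is nonresonant when $a_2^2/a_1^2$ is irrational.

We keep $\lambda$ constant. The classical rule does so on this model once it has reached its floor, since $\rho=1$. Starting from $(u_0,v_0)$ with $u_0v_0\neq0$,
$$x_k=(u_k,v_k)=(\mu_1^ku_0,\ \mu_2^kv_0),\qquad\mu_i=\frac{\lambda}{a_i^2+\lambda}.$$
Here $q=\mu_1$, $|\Lambda|=1$ and $\Delta=\mu_1\mu_2$. Hence
$$\gamma=\frac{\log\mu_2}{\log\mu_1},$$
which can take any value above $1$.

### 5.2 Sharpness of the threshold and of the exponent

**Proposition 7.** Consider the run of Section 5.1.

(i) If $2\le s<\gamma$, there is a $C^{s+1}$ model with the same iterates, the same values and the same Jacobians along the run, but with a nonzero curvature at $x^*$.

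(ii) If $s>\gamma$, there are numbers $\varepsilon_N\to0$ and models $f^{(N)}$, uniformly bounded in $C^{s+1}$ on bounded sets, with the following property. Under the same constant damping, the iterates, values and Jacobians of $f^{(N)}$ differ from those of $f$ by at most $\varepsilon_N$ along the entire run. One of the curvatures differs by at least $c\,\varepsilon_N^{1-\gamma/s}$.

*proof:* Let $\chi$ be a smooth function equal to $1$ near $0$ and supported in a small ball. Define
$$b_k(x)=\chi\Big(\frac{x-x_k}{\mu_1^k}\Big)\Big(v_kv-\frac{v_k^2}{2}\Big),\qquad\psi_N=\frac{v^2}2-\sum_{k<N}b_k .$$
The ball is chosen so small that the projections of the supports on the $u$ axis are pairwise disjoint and avoid $0$. Then $\psi_N$ and $\nabla\psi_N$ vanish at $x_k$ for $k<N$.

On the support of $b_k$, we have $|v|\le C\mu_1^k$. Since $\mu_2=\mu_1^\gamma$,
$$\|\nabla^pb_k\|_\infty\le C\mu_2^k\mu_1^{(1-p)k}\le C\mu_1^{(\gamma-s)k},\qquad0\le p\le s+1. \tag{14}$$

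Replace the third component of $f$ by $\delta\psi_N$, with $\delta>0$. Every $b_k$ vanishes near $0$. The new Hessian at $0$ is therefore $\mathrm{diag}(a_1^2,a_2^2+\delta)$, and the curvatures are $0$ and $-\delta/a_2^2$.

(i) If $s<\gamma$, (14) shows that the series defining $\psi_\infty$ converges in $C^{s+1}$. The model with $N=\infty$ and $\delta=1$ has the same values and Jacobians as $f$ at every $x_k$. It thus generates the same run.

(ii) If $s>\gamma$, take $\delta=\mu_1^{(s-\gamma)N}$, and call the resulting model $f^{(N)}$. The uniform bound follows from (14) and the disjointness of the supports.

The two runs agree up to $x_N$. After that, the new run avoids the supports of $b_0,\dots,b_{N-1}$, and its steps are
$$u\mapsto\mu_1u,\qquad v\mapsto v-\frac{a_2^2v+\delta v(1+\delta v^2/2)}{a_2^2+\delta^2v^2+\lambda}=\big(\mu_2+O(\delta)\big)v .$$
For large $N$, the last factor lies in $(0,\mu_1)$. The two runs therefore differ by at most
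$$C\delta|v_N|\sup_{j\geq1}j\mu_1^{j-1}\le C\delta\mu_2^N .$$
The values and Jacobians differ by at most $C\delta\mu_2^N$ as well. We may take $\varepsilon_N=C\delta\mu_2^N=C\mu_1^{sN}$, and then $\delta\asymp\varepsilon_N^{1-\gamma/s}$. □

Thus no estimator can recover the curvatures of all $C^{s+1}$ models compatible with this run when $s<\gamma$. When $s>\gamma$, none can achieve an exponent above $1-\gamma/s$ uniformly over bounded families of such models.

### 5.3 The exceptional cases are real

Suppose that the run of Section 5.1 lies on a curve $\{Y=0\}$ through $0$, where $Y$ is a polynomial with $\nabla Y(0)\ne0$. Adding $Y^2$ to the third component of $f$ changes a curvature and leaves the record unchanged. This happens in each of the following cases:

- a resonant scaling: if $a_1=a_2$, the run lies on a line;
- an exceptional damping: if $\mu_2=\mu_1^2$, it lies on a parabola;
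- an exceptional starting point: if $v_0=0$, it lies on the $u$ axis.

Nondegeneracy cannot be dropped either. For a linear model $Ax$ of rank less than $n$ and $D=I$, the run stays in the proper affine subspace $x_0+\mathrm{Im}\,A^T$ ([7], proof of Proposition 5).

## 6 Conclusions

The information contained in a Levenberg-Marquardt trajectory has been analyzed for runs that converge to a nondegenerate minimum, with the damping on a geometric grid and above a positive floor. For almost every diagonal scaling, initial damping and starting point, one run

- gives the Hessian, the sensitivity to the data and, where defined, all the curvatures of a $C^{s+1}$ model with $s>\gamma$, without further evaluations;
- gives them with any error exponent below $1-\gamma/s$, where neither the threshold nor the exponent can be improved in general;
- determines the whole Taylor series of a $C^\infty$ model at the estimate, and an analytic model everywhere.
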